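# The Logarithmic Price of One-Pass Memory: Optimal Lifetime of Interacting Finite-State Synapses

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that learns continually with finitely many synaptic states must overwrite its past. The classical limits on its memory lifetime assume that synapses evolve independently, which excludes error-driven learning, replay, and transfer between synapses. We determine the optimal lifetime over all learning rules. For a layer with $n$ inputs, $m$ outputs and $b\ge1$ bits of state per synapse, the longest lifetime at signal-to-noise ratio $\theta$ is
$$(1+o(1))\,\frac{n}{\theta^2}\,\min\Big\{1,\frac{2b}{\log_2(n/m)}\Big\}\qquad\text{as } n/m\to\infty .$$
The upper bound comes from a sharp, dimension-free inequality that charges each memory in proportion to the logarithm of its age. We then show that the logarithm also governs actual recall. Any one-pass learner whose linear classifier beats chance by a constant on its last $K$ Gaussian examples needs $\Omega(K\log K)$ bits, in any dimension and with no margin assumption. Consequently, a binary perceptron whose only memory is its $n$ weights has one-pass capacity $\Theta(n/\log n)$, although its offline capacity is linear in $n$.

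## 1 Introduction

Biological synapses and low-precision hardware store each weight with a small number of states. When examples arrive one at a time and never return, every update erases part of what was learned earlier. The standard benchmark for this conflict presents random patterns and measures the *memory lifetime*: the number of recent patterns whose trace in the weights exceeds the noise (Amit & Fusi, 1994; Fusi & Abbott, 2007).

For $n$ independent synapses with $M$ states each, Lahiri & Ganguli (2013) bound the area under the memory curve by $\sqrt n(M-1)$. Binary synapses are therefore limited to lifetime of order $\sqrt n$. Longer lifetimes have been obtained by enlarging each synapse. Clipped weights with about $\sqrt n$ levels reach order $n$ (Parisi, 1986), and the model of Benna & Fusi (2016) reaches order $n/\log n$ with about $\log n$ variables per synapse. Every model surveyed by Fusi (2017, Table 1) spends at least order $K\log K$ bits to obtain lifetime $K$.

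Two difficulties arise once synapses may interact. First, bounds for a single synapse no longer apply, because a learner can pool its bits, buffer examples, and compress all weights jointly. Counting information gives only $\Omega(K)$ bits. Streaming lower bounds (Braverman et al., 2020) recover the logarithm for one output with $n=O(K)$, but they weaken as $n/K$ grows and do not determine the lifetime at a fixed number of bits per synapse. Second, a general learner could classify its examples correctly while having almost no average signal, so a bound on the signal need not bound recall. Appendix A discusses earlier work further. These difficulties lead to two questions:

*(i) What is the longest memory lifetime that any learning rule can obtain from a given number of bits?*

*(ii) Does the same limit hold when only correct classification is required?*

We answer them with the following results.

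- We prove a forgetting law that is valid under arbitrary interactions and has an optimal constant (Theorem 3.3).
- We determine the optimal lifetime of a layer, with the exact leading constant as $n/m\to\infty$ and up to constants for every shape (Corollary 4.3). Binary weights without hidden variables attain the optimal order at one bit per synapse (Proposition 4.4).
- For one output and Gaussian inputs, we prove that recalling $K$ examples with any fixed accuracy in $(1/2,1)$ takes $\Theta(K\log K)$ bits (Theorem 5.2).

## 2 Problem formulation

This section defines the class of learners and the two performance measures.

### 2.1 Finite-state continual learners

At each time $t$, the learner observes one example $(x_t,y_t)\in\mathbb R^n\times\{\pm1\}^m$.

**Assumption 2.1 (Random associations).** All coordinates of all examples are independent. Labels are uniform signs. Input coordinates are either all standard Gaussian or all uniform signs.

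**Definition 2.2 ($B$-bit learner).** The learner has a state $S_t$ in a set of at most $2^B$ elements, with $S_0$ independent of the data. The state $S_t$ is any measurable function of $t,S_{t-1},x_t,y_t$ and fresh randomness. The weight matrix $W_t\in\mathbb R^{m\times n}$ is any function of $(t,S_t)$. The learner is *homogeneous* if neither function depends on $t$.

The budget $B$ covers everything kept between examples, including hidden variables and replay buffers. Computation is unrestricted. We write $b=B/(nm)$ for the number of bits per synapse.

### 2.2 Lifetime and recall

**Definition 2.3 (Memory lifetime).** At time $T$, the example $t=T-k+1$ has age $k$ and signal-to-noise ratio
$$\mathrm{SNR}_T(k)=\frac{\mathbb E[y_t^\top W_Tx_t]}{\sqrt{m\,\mathbb E\|W_T\|^2}},$$
where $\|\cdot\|$ is the Frobenius norm and $0/0=0$. A learner has *lifetime $K$ at level $\theta>0$* if $\mathrm{SNR}_T(k)\ge\theta$ for all $k\le K$ and $T\ge K$. We denote by $K^*$ the largest lifetime of a $B$-bit learner.

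This ratio compares the mean signed response of an output to a stored pattern with its root-mean-square response to a fresh pattern.

**Definition 2.4 (Recall accuracy).** For $m=1$, the recall accuracy on the last $K$ examples at time $T$ is
$$\frac1K\sum_{t=T-K+1}^{T}\Pr\big(y_t\langle W_T,x_t\rangle>0\big).$$

## 3 Preliminary results on information and forgetting

A *stream process* is a sequence of finite-valued states in which $S_t$ is a function of $t,S_{t-1},X_t$ and fresh randomness, where $S_0,X_1,X_2,\dots$ are independent. For $t\le u$, define
$$I_{t,u}=I(X_t;S_u\mid S_{t-1}).$$
This quantity and the next lemma are due to Braverman et al. (2020).

**Lemma 3.1.** If $S_u$ takes at most $2^B$ values, then $\sum_{t=1}^u I_{t,u}\le B\ln2$.

An example can affect the final weights only through each intermediate state. The following inequality makes this quantitative.

**Lemma 3.2.** Consider a stream process with 1-sub-Gaussian inputs. Let $W$ be a vector-valued function of $S_N$, and put $M_t=\mathbb E[W\mid S_t]$ and $v_t=\mathbb E\|M_t-M_{t-1}\|^2$. Then $\sum_t v_t\le\mathbb E\|W\|^2$. Moreover, for every linear map $A$ and all $1\le t\le u\le N$,
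$$\big(\mathbb E\langle X_t,AW\rangle\big)^2\le 2\|A\|_{\rm op}^2\,I_{t,u}\,(v_t+\dots+v_u).\tag{1}$$

Let $H_k=1+\frac12+\dots+\frac1k$. Applying (1) at every lag yields our first result.

**Theorem 3.3 (Forgetting law).** Let $m=1$. Every homogeneous $B$-bit learner started from a stationary distribution satisfies
$$\sum_{k\ge1}H_k\,\mathrm{SNR}(k)^2\le 2B\ln 2.\tag{2}$$

Appendix C contains the proofs. Ordinary information counting gives (2) without the factor $H_k$. The factor appears because an interval of $s$ steps carries on average only an $s/K$ share of the variance accumulated over $K$ steps. By (1), a constant signal then requires information of order $K/s$ at lag $s$, and Lemma 3.1 makes all lags draw on one budget.

For example, the power law of Benna & Fusi (2016) has $\mathrm{SNR}(k)^2\ge \alpha n/(k\ln K)$ for $k\le K$ and a constant $\alpha>0$. Since $\sum_{k\le K}H_k/k\ge H_K^2/2$, this curve requires $b\ge\frac\alpha4\log_2K$, however the synapses interact.

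## 4 Optimal memory lifetime

We now drop stationarity, allow any number of outputs, and match the resulting bound with an explicit learner.

### 4.1 A lower bound on storage

**Theorem 4.1.** Suppose a $B$-bit learner satisfies $\frac1K\sum_{k\le K}\mathrm{SNR}_T(k)\ge\theta$ at some time $T\ge K$. Then $n\ge\theta^2K$. If $K\ge m$, then for a universal constant $c>0$,
$$B\ge c\,m\theta^2K\log_2(1+K/m).$$
As $K/m\to\infty$, uniformly in all other parameters,
$$B\ge\big(\tfrac12-o(1)\big)\,m\theta^2K\log_2(K/m).$$

The proof is in Appendix D.1. The bound holds even if the learner knows the evaluation time in advance.

### 4.2 A matching learner

The logarithm involves $K/m$ because the outputs share their inputs. A buffer of $m$ examples costs only $O(1)$ bits per synapse, and it divides the number of counter updates by $m$. Algorithm 1 exploits this and keeps just one high-precision counter per active synapse.

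Fix $K$, a number $D\le n$ of active inputs, and $\eta$ such that $1/\eta\ge20$ is an integer. Set
$$a=\min\{m,\lceil\eta K\rceil\},\qquad P=\lceil\eta K/a\rceil,\qquad \ell=aP,\qquad Q=\lceil\sqrt P/\eta^2\rceil,$$
and define the entrywise quantizer
$$q(v)=\operatorname{sgn}(v)\,\eta\,\big\lfloor\min\{|v|,1/\eta\}/\eta\big\rfloor .$$

> **Algorithm 1: Three-tier Hebbian learning**
>
> *State:* a clock modulo $\ell$, a buffer, a counter matrix $U\in\{-Q,\dots,Q\}^{m\times D}$, and an archive of $\lceil K/\ell\rceil$ matrices. All start empty or at zero.
>
> On receiving $(x,y)$, with $x$ restricted to its first $D$ coordinates:
>
> 1. Append $(q(x),y)$ to the buffer. Throughout, $F$ denotes the sum of $y\,q(x)^\top$ over the current buffer.
> 2. If the buffer holds $a$ examples, add $q(F/\sqrt a)/\eta$ to $U$ modulo $2Q+1$ and empty the buffer.
> 3. If $P$ batches have entered $U$, replace the oldest archive matrix by $q(\eta U/\sqrt P)$ and reset $U$ to zero.
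>
> *Weights:* $W=F+\eta\sqrt a\,U+\sqrt\ell\cdot(\text{sum of the archive})$, padded with zero columns.

**Theorem 4.2.** For all $\theta>0$ and $\delta\in(0,1)$ there are $C$ and $K_0$ with the following property. If $K\ge K_0$ and $n\ge(1+\delta)\theta^2K$, then Algorithm 1 with suitable $\eta,D$ is a deterministic homogeneous learner with lifetime $K$ at level $\theta$ and
$$B\le(1+\delta)\,m\theta^2K\big(\tfrac12\log_2(1+K/m)+C\big).$$

Together, Theorems 4.1 and 4.2 answer question (i).

**Corollary 4.3 (Optimal lifetime).** Fix $\theta>0$. As $n/m\to\infty$, uniformly over $b\ge1$,
$$K^*=(1+o(1))\,\frac n{\theta^2}\min\Big\{1,\frac{2b}{\log_2(n/m)}\Big\}.$$
For all $m$, all $b\ge1$ and all $n\ge n_0(\theta)$,
$$K^*=\Theta_\theta\Big(n\min\Big\{1,\frac b{\log_2(2+n/m)}\Big\}\Big).$$

Thus the lifetime grows linearly in $b$ until $b=\frac12\log_2(n/m)$, and further precision is asymptotically useless. The optimal order does not require a separate hidden memory.

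**Proposition 4.4 (Binary weights).** For every $\theta>0$ there is $c_\theta>0$ such that a homogeneous learner whose entire state is its weight matrix $W\in\{\pm1\}^{m\times n}$ has lifetime $K=\lfloor c_\theta n/\log_2(2+n/m)\rfloor$ at level $\theta$. For $m=1$, it misclassifies each of the last $K$ examples with probability at most $2/\theta^2$.

Appendices D.2–D.4 prove these three statements. Interaction therefore raises the lifetime of binary synapses from order $\sqrt n$ to order $n/\log n$ for one neuron, and to order $n$ for a square layer.

## 5 Recall without a margin

Correct classification does not imply a large average signal, since the margins may be tiny or may be offset by a few large errors. To answer question (ii), we replace (1) by an inequality for the sign of the response.

**Proposition 5.1.** Consider a stream process with inputs $X_1,\dots,X_R\sim\mathcal N(0,I_n)$, and let the unit vector $w$ be a function of $S_R$. If $\frac1R\sum_r\Pr(\langle w,X_r\rangle>0)\ge\frac12+\varepsilon$ with $\varepsilon>0$, then
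$$\sum_{r=1}^R I(X_r;S_r\mid S_{r-1})\ge c\,\varepsilon^{15}R^2$$
for a universal constant $c>0$.

The proof shows that a low-information update essentially inspects its input only on a low-dimensional subspace chosen in advance. Such observations do not suffice to fit random labels. Applying the proposition at every time scale gives the following theorem.

**Theorem 5.2 (One-pass capacity).** Let $m=1$ and let the inputs be Gaussian.

1. In every dimension, a $B$-bit learner with recall accuracy at least $\frac12+\varepsilon$ on its last $K$ examples at some time has $B\ge c\,\varepsilon^{15}K\ln K$, for a universal $c>0$.
2. For $\alpha<1$ and $n\ge\lceil48K/(1-\alpha)\rceil$, recall accuracy at least $\alpha$ at all times $T\ge K$ is achievable with $O_\alpha(K\log(2K))$ bits.

For each fixed accuracy in $(1/2,1)$, the best learner whose state is a weight vector in $\{\pm1\}^n$ recalls its last $\Theta(n/\log n)$ examples.

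The proofs are in Appendix E. Both the single pass and the linear readout are essential to this bound. Offline, the capacity of $n$ binary weights is linear in $n$ (Krauth & Mézard, 1989; Ding & Sun, 2019). With an arbitrary readout, one can write each label into a table of $CK$ bits, addressed by the signs of a few input coordinates. Each of the last $K$ labels then survives with probability at least $1-1/C$.

## 6 Conclusion

We determined the optimal memory lifetime of a finite-state layer over all learning rules. The logarithmic overhead of existing synaptic models is unavoidable for a single neuron, and shared inputs reduce it from $\log K$ to $\log(K/m)$.

Several refinements remain open. Theorem 5.2 covers one output and Gaussian inputs, and we have not optimized its exponent of $\varepsilon$. For binary weights without hidden variables, we determine the order but not the leading constant. Our constructions also use nonlocal updates, and we do not propose them as biological mechanisms.

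## References

- Amit, D. J. and Fusi, S. Learning in neural networks with material synapses. *Neural Computation*, 1994.
- Benna, M. K. and Fusi, S. Computational principles of synaptic memory consolidation. *Nature Neuroscience*, 2016.
- Braverman, M., Garg, S., and Woodruff, D. P. The coin problem with applications to data streams. *FOCS*, 2020.
- Braverman, M., Garg, S., and Zamir, O. Tight space complexity of the coin problem. *FOCS*, 2021.
- Braverman, M., Garg, S., Li, Q., Wang, S., Woodruff, D. P., and Zhang, J. A new information complexity measure for multi-pass streaming with applications. *STOC*, 2024.
- Braverman, M. and Zamir, O. Optimality of frequency moment estimation. *STOC*, 2025.
- Brown, G., Bun, M., and Smith, A. Strong memory lower bounds for learning natural models. *COLT*, 2022.
- Dagan, Y., Kur, G., and Shamir, O. Space lower bounds for linear prediction in the streaming model. *COLT*, 2019.
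- Datar, M., Gionis, A., Indyk, P., and Motwani, R. Maintaining stream statistics over sliding windows. *SIAM Journal on Computing*, 2002.
- Ding, J. and Sun, N. Capacity lower bound for the Ising perceptron. *STOC*, 2019.
- Fusi, S. Computational models of long term plasticity and memory. arXiv:1706.04946, 2017.
- Fusi, S. and Abbott, L. F. Limits on the memory storage capacity of bounded synapses. *Nature Neuroscience*, 2007.
- Fusi, S., Drew, P. J., and Abbott, L. F. Cascade models of synaptically stored memories. *Neuron*, 2005.
- Krauth, W. and Mézard, M. Storage capacity of memory networks with binary couplings. *Journal de Physique*, 1989.
- Lahiri, S. and Ganguli, S. A memory frontier for complex synapses. *NeurIPS*, 2013.
- Langford, J. and Shawe-Taylor, J. PAC-Bayes & margins. *NeurIPS*, 2002.
- Parisi, G. A memory which forgets. *Journal of Physics A*, 1986.
- Roxin, A. and Fusi, S. Efficient partitioning of memory systems and its importance for memory consolidation. *PLoS Computational Biology*, 2013.
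- Russo, D. and Zou, J. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.
- Seldin, Y., Laviolette, F., Cesa-Bianchi, N., Shawe-Taylor, J., and Auer, P. PAC-Bayesian inequalities for martingales. *IEEE Transactions on Information Theory*, 2012.
- Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Wang, N., Choi, J., Brand, D., Chen, C.-Y., and Gopalakrishnan, K. Training deep neural networks with 8-bit floating point numbers. *NeurIPS*, 2018.
- *What exact recall costs, and what it misses.* arXiv:2612.13325, 2026.
- Zahm, O., Cui, T., Law, K., Spantini, A., and Marzouk, Y. Certified dimension reduction in nonlinear Bayesian inverse problems. *Mathematics of Computation*, 2022.

## A Related works

**Synaptic memory.** Fusi et al. (2005) and Benna & Fusi (2016) design independent synapses with several timescales. Roxin & Fusi (2013) analyze a particular scheme that transfers memories between populations. The recent preprint arXiv:2612.13325 proves $\sum_k(r_k-\frac12)^2\le\frac12\ln M$ for the recall probabilities $r_k$ of one $M$-state synapse under any readout. This corresponds to (2) without harmonic weights. Our stronger inequality uses the fact that the same weights must serve all ages.

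**Streaming lower bounds.** The closest technical work is Braverman et al. (2020). They prove that computing the majority of $K$ random bits takes $\Omega(\log K)$ bits, with direct-sum extensions; see also Braverman et al. (2021, 2024). We use their information measure and their strategy of adding contributions over time scales, which also appears in Braverman & Zamir (2025).

Their quantitative bound scales with a superlinear power of the fraction of variance explained per coordinate. Here that fraction is $\theta^2K/n$, and it vanishes when $b$ is constant and $m=1$. Lemma 3.2 gives linear dependence with the optimal constant, and Proposition 5.1 requires no explained variance. Dagan et al. (2019) and Brown et al. (2022) prove memory lower bounds for prediction on other, structured data streams.

**Other techniques.** Inequality (3) below is a standard information bound on bias (Russo & Zou, 2016). Lemma E.1 combines Gaussian PAC-Bayes perturbations (Langford & Shawe-Taylor, 2002) with martingale bounds (Seldin et al., 2012). Selecting a subspace through an averaged Fisher matrix follows Zahm et al. (2022). Algorithm 1 combines window summaries (Datar et al., 2002) with accumulation in chunks (Wang et al., 2018).

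## B Notation and conventions

Entropy $\mathsf H$ and mutual information are measured in nats. A random vector $X$ is *1-sub-Gaussian* if $\mathbb Ee^{\langle v,X\rangle}\le e^{\|v\|^2/2}$ for all $v$. This implies $\mathbb EX=0$, and it holds for both input laws in Assumption 2.1.

We use the Donsker–Varadhan inequality $\mathbb E_\mu f\le \mathrm{KL}(\mu\|\pi)+\ln\mathbb E_\pi e^f$. Take $f(x)=\langle v,x\rangle$, where $v$ is the mean of $\mu$. This gives $\|v\|^2\le2\,\mathrm{KL}(\mu\|\pi)$ whenever $\pi$ is 1-sub-Gaussian. Hence, if $X$ is 1-sub-Gaussian and independent of $U$,
$$\mathbb E\big\|\mathbb E[X\mid U,V]\big\|^2\le2\,I(X;V\mid U).\tag{3}$$

A process that ends at time $N$ is extended by setting $S_u=S_N$ for $u>N$. Then $v_u=0$ for $u>N$, and Lemmas 3.1 and 3.2 apply to the extended process. Grouping terms by their endpoint $u=t+s-1$ and using Lemma 3.1 gives, for every $L\ge1$,
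$$\sum_{s=1}^L\sum_{t=1}^N I_{t,t+s-1}\le(N+L-1)\,B\ln2.\tag{4}$$

When $m=1$, we may take $X_t=y_tx_t$. This vector has the law of $x_t$ and is independent of $y_t$, so the label can be treated as fresh randomness.

## C Missing details from Section 3

### C.1 Proof of Theorem 3.3

Write $W_t=w(S_t)$. The claim is trivial if the weights vanish, so normalize $\mathbb E\|w(S_t)\|^2=1$. By stationarity, $I_{t,t+s-1}=i_s$ depends only on $s$, and Lemma 3.1 gives $\sum_{s\ge1}i_s\le B\ln2$.

Let $e_j=\mathbb E\|\mathbb E[w(S_j)\mid S_0]\|^2\in[0,1]$. Apply Lemma 3.2 with $N=k$, $t=1$ and $u=s\le k$. Orthogonality of martingale increments gives $v_1+\dots+v_s=e_{k-s}-e_k$, so
$$\mathrm{SNR}(k)^2\le2i_s\,(e_{k-s}-e_k).$$
The sum over $k\ge s$ telescopes:
$$\sum_{k\ge s}\mathrm{SNR}(k)^2\le2i_s(e_0+\dots+e_{s-1})\le2s\,i_s .$$
Dividing by $s$ and summing over $s\ge1$ proves (2). ∎

### C.2 Proofs of Lemmas 3.1 and 3.2

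*Proof of Lemma 3.1.* Given $S_t$, the state $S_u$ is independent of $(S_{t-1},X_t)$. Therefore
$$I_{t,u}\le I(S_t;S_u\mid S_{t-1})=\mathsf H(S_u\mid S_{t-1})-\mathsf H(S_u\mid S_t).$$
The sum over $t\le u$ is at most $\mathsf H(S_u\mid S_0)\le B\ln 2$. ∎

*Proof of Lemma 3.2.* By the Markov property, $M_t$ is the conditional mean of $W$ given all inputs and states up to time $t$. Thus $(M_t)$ is a martingale, which gives $\sum_t v_t\le\mathbb E\|W\|^2$ and $\mathbb E\|M_u-M_{t-1}\|^2=v_t+\dots+v_u$.

The input $X_t$ is centered and independent of $M_{t-1}$, and $M_u-M_{t-1}$ is a function of $(S_{t-1},S_u)$. Hence
$$\mathbb E\langle X_t,AW\rangle=\mathbb E\langle X_t,A(M_u-M_{t-1})\rangle=\mathbb E\big\langle\mathbb E[X_t\mid S_{t-1},S_u],\,A(M_u-M_{t-1})\big\rangle .$$
Cauchy–Schwarz and (3) give (1). ∎

## D Missing details from Section 4

### D.1 Proof of Theorem 4.1

Number the last $K$ examples $1,\dots,K$, and let $S_0$ be the state before them. Put $W=W_T$ and $\Gamma=\sum_{t\le K}y_t^\top Wx_t$. The hypothesis reads
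$$\mathbb E\Gamma\ge\theta K\sqrt{m\,\mathbb E\|W\|^2}>0.\tag{5}$$
Since $\mathbb E\|\sum_ty_tx_t^\top\|^2=mnK$, Cauchy–Schwarz gives $n\ge\theta^2K$.

For an integer $a\ge1$, split the examples into $N=\lceil K/a\rceil$ consecutive blocks of size $a$, the last possibly shorter. Let $X_j$ and $Y_j$ be the matrices whose rows are the inputs and labels of block $j$. Then $\Gamma=\sum_j\langle X_j,Y_jW\rangle$. Define $\Lambda=\max_j\|Y_j\|_{\rm op}^2$.

Condition on all $K$ label vectors, and write $\mathbb E_y$ for the conditional expectation. The states at the ends of the blocks form a stream process with 1-sub-Gaussian inputs $X_j$. Fix $s\ge1$ and apply (1) to each block, with $A:W\mapsto Y_jW$ and $u=j+s-1$. Each $v_i$ occurs in at most $s$ of the resulting intervals. Cauchy–Schwarz over $j$ therefore gives
$$(\mathbb E_y\Gamma)^2\le2\Lambda\,s\;\mathbb E_y\|W\|^2\sum_{j=1}^NI_{j,j+s-1}.$$
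Divide by $s$, sum over $s\le L$, and use (4):
$$H_L\,(\mathbb E_y\Gamma)^2\le2\Lambda\;\mathbb E_y\|W\|^2\,(N+L-1)\,B\ln2 .$$
Now take square roots, average over the labels using Cauchy–Schwarz, and compare with (5). The result is
$$B\ln2\ \ge\ \frac{m\theta^2K^2H_L}{2\,(N+L-1)\,\mathbb E\Lambda}.\tag{6}$$

An $a\times m$ matrix of independent uniform signs has operator norm at most $\sqrt a+C(\sqrt m+z)$ with probability at least $1-2e^{-z^2}$, for all $z\ge0$ (Vershynin, 2018, Theorem 4.6.1). A union bound and integration give
$$\sqrt{\mathbb E\Lambda}\le\sqrt a+C'\big(\sqrt m+\sqrt{\ln(2N)}\big).$$

Let $\rho=K/m\ge1$, and choose $a=m\lceil\ln^2(e\rho)\rceil$ and $L=\lceil N/\ln(e\rho)\rceil$. As $\rho\to\infty$,
$$\mathbb E\Lambda\le(1+o(1))a,\qquad a(N+L-1)=(1+o(1))K,\qquad H_L=(1+o(1))\ln\rho .$$
Substituting in (6) proves the asymptotic bound. When $\rho$ lies in a bounded range, $(N+L-1)\mathbb E\Lambda=O(K)$ and $H_L\ge1$, so (6) gives $B=\Omega(m\theta^2K)$. The two cases together give the bound with a universal constant. ∎

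### D.2 Proof of Theorem 4.2

The examples represented in the state form a window. At times $T\ge K$, this window contains the last $K$ examples. Since $\eta K\le\ell\le2\eta K+1$, its length is at most
$$K':=K+2\ell\le(1+4\eta)K+2\le4K .$$
The window splits into *segments*: the examples in the buffer, those in the counter, and those in each archive matrix.

Fix an entry $(j,i)$ with $i\le D$ and put $z_t=y_{tj}x_{ti}$. The entry $W_{ji}$ is a sum of independent contributions, one per segment. By Lemma D.1 below, for every $t$ in the window,
$$\mathbb E[z_tW_{ji}]\ge1-10\eta,\qquad \mathbb EW_{ji}^2\le K',\qquad\mathbb EW_{ji}^4\le3K'^2.\tag{7}$$
Hence $\mathrm{SNR}_T(k)\ge(1-10\eta)\sqrt{D/K'}$ for $k\le K$. Choose $D=\lceil\theta^2K'/(1-10\eta)^2\rceil$. For $\eta$ small in terms of $\delta$ and for $K$ large, we have $D\le(1+\delta)\theta^2K\le n$.

It remains to count bits.

- The counters use $mD(\frac12\log_2P+O_\eta(1))$ bits, and $P\le1+K/m$.
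- The archive holds at most $1/\eta$ quantized matrices, and the buffer holds at most $m$ quantized inputs. Together they use $O_\eta(mD)$ bits.
- The buffered labels and the clock use at most $2mK$ bits.

Thus
$$B\le mD\big(\tfrac12\log_2(1+K/m)+O_\eta(1)\big)+2mK,\tag{8}$$
which proves the theorem. ∎

The bounds (7) hold at every phase of the clock. They therefore also hold in the stationary regime with a uniformly random phase. Taking $m=1$, letting $K\to\infty$ and then $\delta\to0$ shows that the constant in (2) is optimal.

To state the lemma, let $\mathcal V$ be the class of symmetric random variables $V$ with $\mathbb EV^2\le1$ and $\mathbb EV^4\le3$. It contains both input laws. It is closed under odd maps that do not increase absolute values. Expanding the fourth power shows that it is also closed under independent sums $\sum_i\alpha_iV_i$ with $\sum_i\alpha_i^2\le1$.

**Lemma D.1.** Suppose the $z_t$ are i.i.d. and belong to $\mathcal V$. For a segment of length $h\ge1$, let $G$ be the sum of its $z_t$, and let $\hat G$ be its contribution to $W_{ji}$. Then $\hat G/\sqrt h\in\mathcal V$ and $\mathbb E[G\hat G]\ge(1-10\eta)h$. Moreover, $\mathbb E[z_t\psi(\hat G)]=\mathbb E[G\psi(\hat G)]/h$ for every $t$ in the segment and every function $\psi$.

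*Proof.* Since $q$ is odd, $y_{tj}q(x_{ti})=q(z_t)$. We have
$$|v-q(v)|\le\eta+(|v|-1/\eta)_+\le\eta+\eta v^2/4,$$
so $\|V-q(V)\|_{L^2}\le2\eta$ for $V\in\mathcal V$. We follow the normalized sum through the algorithm. Errors from different examples or batches are independent and centered, so a normalized sum of them obeys the same $L^2$ bound.

1. Quantizing the inputs gives error at most $2\eta$.
2. Quantizing each normalized batch sum adds at most $2\eta$.
3. Let $V\in\mathcal V$ be the normalized sum of $p\le P$ quantized batches, and let $V^\circ=\eta U_{ji}/\sqrt p$ be the value after modular reduction. Then $V^\circ$ is an odd function of $V$ with $|V^\circ|\le|V|$, and $V^\circ=V$ whenever $|V|\le1/\eta$. Hence $|V-V^\circ|\le2\eta V^2$, which adds at most $4\eta$.
4. Archiving replaces $V^\circ$ by $q(V^\circ)$ and adds at most $2\eta$.

Every stage preserves $\mathcal V$, and in total $\|\hat G-G\|_{L^2}\le10\eta\sqrt h$. In all our applications $\mathbb Ez_t^2=1$, which we take as part of the hypothesis. Then $\mathbb EG^2=h$, and Cauchy–Schwarz gives $\mathbb E[G\hat G]\ge(1-10\eta)h$.

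Finally, $\hat G$ is unchanged by permuting examples within a batch or within the buffer, and by permuting whole batches. These permutations act transitively on the segment, which gives the last identity. ∎

### D.3 Proof of Corollary 4.3

Let $\bar K=\frac n{\theta^2}\min\{1,2b/\log_2(n/m)\}$. Since $b\ge1$, we have $\log_2(\bar K/m)=(1+o(1))\log_2(n/m)$ uniformly in $b$. Fix $\delta\in(0,1)$.

Suppose lifetime $\lceil(1+\delta)\bar K\rceil$ is achievable. If the minimum defining $\bar K$ equals 1, this contradicts $n\ge\theta^2K$. Otherwise, Theorem 4.1 gives $B\ge(1+\delta-o(1))\,bnm$, which is also a contradiction.

Conversely, Theorem 4.2 achieves lifetime $\lfloor(1-\delta)\bar K\rfloor$ with at most $n$ inputs and at most $(1-\delta^2+o(1))\,bnm$ bits. This proves the first claim, and hence the second when $n/m$ exceeds a constant depending on $\theta$.

For the remaining shapes, $K^*\le n/\theta^2$ still holds. Theorem 4.2 uses $O_\theta(mK)$ bits when $K\le n$, so $K^*=\Omega_\theta(n)$. ∎

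### D.4 Proof of Proposition 4.4

Assume $K\ge1$. Take $\eta=1/40$, $D=\lceil1024\,\theta^2K\rceil$ and $g=\lfloor n/(2D)\rfloor$. For small $c_\theta$ we have $n\ge2D$, so $g\ge n/(4D)$, and the right side of (8) is at most $mn/2$.

Form $D$ disjoint groups of $g$ inputs. Run Algorithm 1 on the group sums divided by $\sqrt g$, which have unit variance and belong to $\mathcal V$. Call its weight matrix $\hat W$. Store its state in the binary weights of the remaining columns, of which there are at least $n/2$. The inputs to these columns are never read, so they contribute zero signal.

Put $\lambda=1/\sqrt{K'}$. After each example, redraw the $g$ weights from group $i$ to output $j$ independently, as signs with mean $\sin(\lambda\hat W_{ji})$.

Fix an example $t$ in a segment of length $h$, and write $\hat W_{ji}=\hat G+G'$. The contribution $G'$ of the other segments is symmetric and independent of this segment. Lemma D.1 gives
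$$\mathbb E[z_t\sin(\lambda\hat W_{ji})]=\frac1h\,\mathbb E[G\sin(\lambda\hat G)]\;\mathbb E\cos(\lambda G').$$
The cosine factor is at least $1-\lambda^2K'/2=1/2$. By $|\sin v-v|\le|v|^3/6$ and Hölder's inequality,
$$\mathbb E[G\sin(\lambda\hat G)]\ge\tfrac34\lambda h-\tfrac12\lambda^3h^2\ge\tfrac14\lambda h .$$
Each output therefore has mean signed response at least $D\sqrt g\,\lambda/8$. Since $\|W\|^2=mn$,
$$\mathrm{SNR}_T(k)\ge\frac{D\sqrt g}{8\sqrt{K'n}}\ge\frac1{32}\sqrt{D/K}\ge\theta .$$

For $m=1$, the responses of the groups are independent, and each has second moment at most $2g$. The storage columns add a conditionally centered term of variance at most $n$. The signed response thus has mean at least $\theta\sqrt n$ and variance at most $2n$. Chebyshev's inequality gives the error bound. ∎

## E Missing details from Section 5

### E.1 Proof of Theorem 5.2

*Part 1.* Number the last $K$ examples $1,\dots,K$ and put $X_t=y_tx_t$. Normalize the final weights to a unit vector $w$, replacing the zero vector by a fixed unit vector. This does not decrease the accuracy.

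Fix $s\le K$ and an offset $o\in\{1,\dots,s\}$. Let $t_1<\dots<t_{R_o}$ be the times in $\{1,\dots,K\}$ congruent to $o$ modulo $s$. Then $R_o\ge\lfloor K/s\rfloor\ge K/(2s)$. The states
$$S_{o-1},\ S_{t_1+s-1},\ \dots,\ S_{t_{R_o}+s-1}$$
form a stream process with inputs $X_{t_1},\dots,X_{t_{R_o}}$, where the other examples serve as fresh randomness. Its last state equals $S_K$.

Let $\frac12+\varepsilon_o$ be the accuracy on these examples. Proposition 5.1 gives
$$\sum_r I_{t_r,t_r+s-1}\ge c\,(\varepsilon_o)_+^{15}\,R_o\cdot\frac K{2s}.$$
Since $\sum_oR_o=K$ and $\sum_oR_o\varepsilon_o\ge K\varepsilon$, Jensen's inequality yields
$$\sum_{t=1}^K I_{t,t+s-1}\ge \frac{c\,\varepsilon^{15}K^2}{2s}.$$
Summing over $s\le K$ and applying (4) gives $B\ln2\ge\frac c4\varepsilon^{15}KH_K$.

*Part 2.* Run Algorithm 1 with $\eta=1/20$ and $D=\lceil48K/(1-\alpha)\rceil$. The signed response to an example in the window is a sum of $D$ independent terms. By (7) and Cauchy–Schwarz, each term has mean at least $1/2$ and second moment at most $3K'\le12K$. Chebyshev's inequality bounds the error probability by $48K/D\le1-\alpha$, and (8) bounds the storage.

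The final claim follows from Part 1 with $B=n$ and from Proposition 4.4 with a large constant $\theta$. ∎

### E.2 Proof of Proposition 5.1

Let $\mathcal F_r=\sigma(S_0,\dots,S_r)$ and $\bar I=\frac1R\sum_rI(X_r;S_r\mid S_{r-1})$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$, and let $Z$ be an independent standard Gaussian scalar.

**Step 1: Smoothing.** Choose a smooth $\phi:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,-\varepsilon]$ and 1 on $[-\varepsilon/2,\infty)$. We may require $|\phi'|\le\lambda$ and $|\phi''|\le\lambda^2$, where $\lambda=C/\varepsilon\ge1$. Then $\mathbb E\phi(Z)\le\frac12+0.4\varepsilon$.

Put $\tau=\varepsilon^3/20$ and $X_r'=\sqrt{1-\tau}\,X_r+\sqrt\tau\,\xi_r$, where the $\xi_r\sim\gamma$ are independent of everything else. Chebyshev's inequality and symmetry give $\Pr(\sqrt\tau\langle w,\xi_r\rangle<-\varepsilon/2)\le0.1\varepsilon$. Therefore
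$$\frac1R\sum_r\mathbb E\phi(\langle w,X_r'\rangle)\ge\mathbb E\phi(Z)+\frac\varepsilon2 .\tag{9}$$

**Step 2: Fisher information.** By the Markov structure, the law of $X_r'$ given $\mathcal F_R$ depends only on $(S_{r-1},S_r)$. Let $p_r$ be its density with respect to $\gamma$.

Write $X_r=\sqrt{1-\tau}\,X_r'+\sqrt\tau\,\zeta_r$, where $\zeta_r\sim\gamma$ is independent of $(X_r',S_{r-1})$. Let $\pi(x)\in[0,1]$ be the probability of the observed transition from $S_{r-1}$ to $S_r$ on input $x$. Then $p_r(x)$ is proportional to $\mathbb E_\zeta\,\pi(\sqrt{1-\tau}\,x+\sqrt\tau\,\zeta)$. It is therefore positive and smooth, with bounded value and gradient. Differentiating the Gaussian kernel gives
$$\nabla\ln p_r(X_r')=\sqrt{(1-\tau)/\tau}\;\,\mathbb E[\zeta_r\mid X_r',S_{r-1},S_r].$$

Define $A_r=\int(\nabla\ln p_r)(\nabla\ln p_r)^\top p_r\,d\gamma$. By (3) and the chain rule,
$$\mathbb E\operatorname{tr}A_r\le\frac2\tau I(\zeta_r;S_r\mid X_r',S_{r-1})\le\frac2\tau I(X_r;S_r\mid S_{r-1}).$$
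Consequently,
$$\kappa:=\frac1R\sum_r\mathbb E\operatorname{tr}A_r\le\frac{2\bar I}\tau.\tag{10}$$

**Step 3: A subspace chosen in advance.** Put $\nu=\varepsilon/(4\lambda)$. Let $\Pi_r$ be the projection onto the span of the eigenvectors of $\mathbb E[A_r\mid\mathcal F_{r-1}]$ with eigenvalues above $\nu^2$. It is $\mathcal F_{r-1}$-measurable, and its rank $d_r$ satisfies $\frac1R\sum_r\mathbb Ed_r\le\kappa/\nu^2$. For $u\in\mathbb R^n$, define
$$f_r(u)=\int\mathbb E_Z\,\phi\Big(\langle\Pi_ru,x\rangle+\sqrt{(1-\|\Pi_ru\|^2)_+}\;Z\Big)\,p_r(x)\,d\gamma(x),$$
$$e_r(u)=\min\big\{1,\ \lambda\|A_r^{1/2}\Pi_r^\perp u\|\big\}.$$
We claim that every unit vector $u$ satisfies
$$\int\phi(\langle u,x\rangle)\,p_r(x)\,d\gamma(x)\le f_r(u)+e_r(u).\tag{11}$$

To see this, put $v=\Pi_r^\perp u$ and
$$h_s(x)=\mathbb E_Z\,\phi\big(\langle\Pi_ru,x\rangle+e^{-s}\langle v,x\rangle+\sqrt{1-e^{-2s}}\,\|v\|Z\big).$$
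This is the Ornstein–Uhlenbeck semigroup acting on the range of $\Pi_r^\perp$. The integral $\int h_sp_r\,d\gamma$ equals the left side of (11) at $s=0$ and tends to $f_r(u)$ as $s\to\infty$. Gaussian integration by parts and Cauchy–Schwarz give
$$\Big|\frac d{ds}\int h_sp_r\,d\gamma\Big|=\Big|\int\langle\Pi_r^\perp\nabla h_s,\nabla p_r\rangle\,d\gamma\Big|\le\lambda e^{-s}\int|\langle v,\nabla p_r\rangle|\,d\gamma\le\lambda e^{-s}\sqrt{v^\top A_rv}.$$
Integrating over $s$, and using $0\le\phi\le1$ for the truncation at 1, proves (11).

Since $X_r'$ is independent of $\mathcal F_{r-1}$, we have $\mathbb E[p_r\mid\mathcal F_{r-1}]=1$. Together with the choice of $\Pi_r$, this gives, for every fixed unit vector $u$,
$$\mathbb E[f_r(u)\mid\mathcal F_{r-1}]=\mathbb E\phi(Z),\qquad\mathbb E[e_r(u)\mid\mathcal F_{r-1}]\le\lambda\nu=\frac\varepsilon4 .\tag{12}$$

**Step 4: Passing to the learned vector.** We apply Lemma E.1 below to $\psi_r=(f_r+e_r)/2$. By the heat equation, the map $\beta\mapsto\mathbb E\phi(z+\sqrt{(1-\beta^2)_+}\,Z)$ is $\lambda^2$-Lipschitz for every $z$. For $G\sim\gamma$, every $u$ and every $\sigma>0$, it follows that
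$$\mathbb E_G|f_r(u+\sigma G)-f_r(u)|\le\sigma\Big(\lambda\int\|\Pi_rx\|\,p_r\,d\gamma+\lambda^2\sqrt{d_r}\Big),$$
$$\mathbb E_G|e_r(u+\sigma G)-e_r(u)|\le\sigma\lambda\sqrt{\operatorname{tr}A_r}.$$
Since $\mathbb E\|\Pi_rX_r'\|^2=\mathbb Ed_r$, the lemma applies with $\bar L\le2\lambda^2\sqrt\kappa/\nu$.

The vector $w$ is $\mathcal F_R$-measurable, so (11) gives $\mathbb E\phi(\langle w,X_r'\rangle)\le2\,\mathbb E\psi_r(w)$. Combining (9), (12) and Lemma E.1, we obtain
$$\frac\varepsilon2\le\frac\varepsilon4+4\sqrt{\frac{2\lambda^2}\nu}\,\Big(\frac\kappa R\Big)^{1/4}.$$
As $\lambda^2/\nu=O(\varepsilon^{-4})$, this forces $\kappa=\Omega(\varepsilon^{12}R)$. By (10), $\bar I=\Omega(\varepsilon^{15}R)$, as claimed. ∎

**Lemma E.1.** Let $(\mathcal F_r)$ be a filtration of finite $\sigma$-fields. For $r\le R$, let $\psi_r:\mathbb R^n\to[0,1]$ be an $\mathcal F_r$-measurable continuous random function, and put $\bar\psi_r(u)=\mathbb E[\psi_r(u)\mid\mathcal F_{r-1}]$ for fixed $u$. Suppose that
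$$\mathbb E_G|\psi_r(u+\sigma G)-\psi_r(u)|\le\sigma L_r\qquad\text{for all }u\text{ and }\sigma>0,$$
where $G\sim\gamma$ and $L_r$ is $\mathcal F_r$-measurable. Let $\bar L=\frac1R\sum_r\mathbb EL_r$. Then every random unit vector $w$ satisfies
$$\frac1R\,\mathbb E\sum_r\big(\psi_r(w)-\bar\psi_r(w)\big)\le2\,\bar L^{1/2}R^{-1/4}.$$

*Proof.* Put $\Delta=\sum_r(\psi_r-\bar\psi_r)$. For fixed $u$ and $\beta>0$, successive applications of Hoeffding's lemma give $\mathbb Ee^{\beta\Delta(u)}\le e^{\beta^2R/8}$. The Donsker–Varadhan inequality for $\mathcal N(w,\sigma^2I)$ and $\mathcal N(0,\sigma^2I)$ gives
$$\beta\,\mathbb E_G\Delta(w+\sigma G)\le\frac1{2\sigma^2}+\ln\mathbb E_Ge^{\beta\Delta(\sigma G)} .$$
Take expectations, apply Jensen's inequality, and choose $\beta=2/(\sigma\sqrt R)$. This yields $\mathbb E\Delta(w+\sigma G)\le\sqrt R/(2\sigma)$.

Removing the perturbation changes $\psi_r$ by at most $\sigma L_r$ and $\bar\psi_r$ by at most $\sigma\,\mathbb E[L_r\mid\mathcal F_{r-1}]$, on average over $G$. Hence
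$$\frac1R\,\mathbb E\Delta(w)\le\frac1{2\sigma\sqrt R}+2\sigma\bar L .$$
Taking the infimum over $\sigma$ completes the proof. ∎
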